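\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,mathrsfs,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bp}{\boldsymbol{\pi}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathscr{S}}
\newcommand{\Es}{E_{\star}}
\newcommand{\EsN}{E_{\star,N}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Fc}{F_{N}^{\mathrm{cap}}}

\begin{document}

\title{The lightest band and the widest maximum in multi-species spherical spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, at exponential scale, the smallest Gibbs weight of a thin spherical band or a cap of a given size in the multi-species spherical mixed $p$-spin models. For any mixture and any overlap vector with entries in $(0,1)$, multi-samplable or not, the free energy of the lightest band or cap is given by the generalized TAP representation with the sign of the ground state energy reversed. The main step is to show that at all near-extremal points of an inner sphere, the free energy of the band with a single replica equals the TAP correction. At zero temperature this solves the problem of maximizing the minimum of the Hamiltonian over a cap smaller than a hemisphere: the value is a difference of two ground state energies. For models without an external field, we deduce the limiting inradius and covering radius of the superlevel sets.
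\end{abstract}

\maketitle

\section{Introduction}

In the approach of Thouless, Anderson and Palmer \cite{TAP}, a mean-field spin glass is described through its local magnetizations. For the spherical models, Subag \cite{FEL,Multi} developed a rigorous version of this approach, in which each magnetization is the center of a thin band of configurations. His theory identifies bands whose Gibbs weight is not exponentially small. In this paper we ask about the opposite extreme. \emph{How light can a band be, and where are the lightest bands?} At zero temperature, after a change of sign, this becomes a question about the shape of the landscape: how high can the Hamiltonian stay on an entire ball of a given radius?

We work in the setting of \cite{Multi}. Let $\S$ be a finite set of species, possibly a singleton. For each $N$, partition $\{1,\ldots,N\}$ into sets $I_s$, $s\in\S$, whose sizes satisfy $N_s/N\to\lambda_s>0$. For $x,y\in\R^N$ and $q\in[0,1]^\S$, set
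\[
R(x,y)=(R_s(x,y))_{s\in\S},\qquad R_s(x,y)=\frac1{N_s}\sum_{i\in I_s}x_iy_i,\qquad S_N(q)=\{m:\,R(m,m)=q\}.
\]
The configuration space is the product of spheres $S_N=S_N(1)$, with the uniform probability measure $\mu$. Operations on elements of $\R^\S$, and inequalities between them, are coordinatewise, and a number is identified with a constant vector. For $a\in\R^\S$ and $x\in\R^N$, the vector $ax$ is obtained by multiplying the coordinates in $I_s$ by $a(s)$. For $p\in\mathbb Z_+^\S$ we write $|p|=\sum_sp(s)$ and $a^p=\prod_sa(s)^{p(s)}$.

A \emph{mixture} is a series $\xi(x)=\sum_{|p|\ge1}\Delta_p^2x^p$, $\Delta_p\geq0$, with $\xi(1+\epsilon)<\infty$ for some $\epsilon>0$. Its Hamiltonian is
\begin{equation}\label{eq:H}
H_N(x)=\sqrt N\sum_{k\ge1}\sum_{i_1,\ldots,i_k=1}^N\Delta_{i_1,\ldots,i_k}J_{i_1,\ldots,i_k}x_{i_1}\cdots x_{i_k}.
\end{equation}
Here the $J_{i_1,\ldots,i_k}$ are i.i.d.\ standard normal, and $\Delta^2_{i_1,\ldots,i_k}=\frac{\Delta_p^2}{k!}\prod_sp(s)!\,N_s^{-p(s)}$ when exactly $p(s)$ of the indices lie in $I_s$ for each $s$. It is defined on the convex hull of $S_N$, and
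\[
\E H_N(x)H_N(y)=N\xi(R(x,y)).
\]
The terms with $|p|=1$ act as an external field. We write $F_N=\frac1N\log\int e^{H_N}d\mu$ for the free energy and $G_N$ for the Gibbs measure.

For $q\in[0,1]^\S$, let $H_N^q$ be the Hamiltonian of the mixture
\[
\xi_q(x)=\xi(q+(1-q)x)-\xi(q)-\nabla\xi(q)\cdot\big((1-q)x\big),
\]
and let $F_N(q)$ be its free energy. Define the two ground state energies
\[
\EsN(q)=\frac1N\max_{m\in S_N(q)}H_N(m),\qquad \EsN^q=\frac1N\max_{\bs\in S_N}H_N^q(\bs),
\]
and, for $q\in[0,1)^\S$, the \emph{TAP correction}
\[
T_N(q)=\Ent(q)+\E F_N(q),\qquad\Ent(q)=\frac12\sum_{s\in\S}\lambda_s\log(1-q(s)).
\]
An overlap vector $q$ is \emph{multi-samplable} if, for any $n$ and $\epsilon>0$, the probability under $\E G_N^{\otimes n}$ that all overlaps between $n$ samples are $\epsilon$-close to $q$ is $e^{-o(N)}$. The generalized TAP representation of \cite{Multi} states that
\begin{equation}\label{eq:D}
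\mathcal D_N(q):=\E F_N-\big(\E\EsN(q)+T_N(q)\big)
\end{equation}
tends to $0$ if and only if $q$ is multi-samplable.

The \emph{band} and the \emph{cap} of a point $m\in S_N(q)$ are
\[
B(m,\delta)=\{\bs\in S_N:\,\|R(\bs,m)-q\|_\infty\le\delta\},\qquad C(m)=\{\bs\in S_N:\,R(\bs,m)\ge q\}.
\]
If $q\in(0,1)^\S$ and $m=\sqrt q\bp$, then $C(m)$ is the product of the geodesic balls with centers given by $\bp$ and angular radii $\arccos\sqrt{q(s)}$.

We say that an event holds with \emph{exponentially high probability} (w.e.h.p.) if its probability is at least $1-e^{-cN}$ for large $N$, where $c>0$ may depend on all fixed parameters. Our first result is a TAP representation which holds regardless of multi-samplability.

\begin{thm}[The lightest band]\label{thm:light}
Let $\xi$ be any mixture and $q\in(0,1)^\S$. For any $t>0$ there is $\delta_0>0$ such that for any $\delta\in(0,\delta_0]$, both for $A(m)=B(m,\delta)$ and for $A(m)=C(m)$, w.e.h.p.
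\[
\bigg|\min_{m\in S_N(q)}\frac1N\log\int_{A(m)}e^{H_N(\bs)}d\mu(\bs)-\Big(-\E\EsN(q)+T_N(q)\Big)\bigg|\le t.
\]
\end{thm}

The theorem is a consequence of the following description of the free energies
\[
F_N(m,\delta)=\frac1N\log\int_{B(m,\delta)}e^{H_N(\bs)-H_N(m)}d\mu(\bs),\qquad
\Fc(m)=\frac1N\log\int_{C(m)}e^{H_N(\bs)-H_N(m)}d\mu(\bs).
\]

\begin{thm}[One replica at extremal points]\label{thm:one}
Let $\xi$ be any mixture and $q\in(0,1)^\S$. For any $t>0$ there are $\epsilon,\delta_0>0$ such that for any $\delta\in(0,\delta_0]$, w.e.h.p.\ the following hold simultaneously for all $m\in S_N(q)$.
\begin{enumerate}
\item $F_N(m,\delta)\ge T_N(q)-t$ and $\Fc(m)\ge T_N(q)-t$.
\item If $\frac1N|H_N(m)|\ge\E\EsN(q)-\epsilon$, then $F_N(m,\delta)\le T_N(q)+t$.
\item If $\frac1NH_N(m)\le-\E\EsN(q)+\epsilon$, then $\Fc(m)\le T_N(q)+t$.
\end{enumerate}
\end{thm}

Part (1) is essentially contained in \cite{Multi}, and the new content is in (2) and (3). In \cite{Multi} the correction $T_N(q)$ arises from a free energy with many orthogonal replicas in the band. By Theorem \ref{thm:one}, it can be described with no replicas at all, as the minimum of $F_N(m,\delta)$ over $m$. The theorem also gives a meaning to the error \eqref{eq:D} when $q$ is not multi-samplable. Up to a factor $e^{\pm tN}$ with $t$ arbitrarily small, the Gibbs weight of a thin band around the maximizer of $H_N$ on $S_N(q)$ is $e^{-N\mathcal D_N(q)}$.

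Next we turn to zero temperature. Define
\[
V_N(m)=\frac1N\min_{\bs\in C(m)}H_N(\bs),\qquad W_N(q)=\E\EsN(q)-\E\EsN^q.
\]

\begin{thm}[The widest maximum]\label{thm:wide}
Let $\xi$ be any mixture and $q\in(0,1)^\S$. For any $t>0$ there is $\epsilon>0$ such that w.e.h.p.
\[
\Big|\max_{m\in S_N(q)}V_N(m)-W_N(q)\Big|\le t,
\]
and for all $m\in S_N(q)$,
\begin{align*}
V_N(m)\ge W_N(q)-\epsilon\quad&\Longrightarrow\quad\tfrac1NH_N(m)\ge\E\EsN(q)-t,\\
\tfrac1NH_N(m)\ge\E\EsN(q)-\epsilon\quad&\Longrightarrow\quad V_N(m)\ge W_N(q)-t.
\end{align*}
\end{thm}

Thus this max-min problem, in which neither level is convex or concave, decouples into two ordinary spin glasses. Each of the two may exhibit any pattern of replica symmetry breaking. The best caps are found by maximizing $H_N$ on the inner sphere $S_N(q)$.

Chen and Mourrat \cite{CM} proved that the mean free energy of every multi-species spherical model converges, and gave a variational formula for the limit. After truncating the mixture and sending the temperature to zero, this implies that the limits $\Es(q)=\lim\E\EsN(q)$ and $\Es^q=\lim\E\EsN^q$ exist. Among our results, only the next corollary uses this fact.

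Equip $S_N$ with the metric $d(\bs,\bp)=\max_s\arccos R_s(\bs,\bp)$. The \emph{inradius} of a set is the supremum of the radii of the balls it contains. Its \emph{covering radius} is the largest distance from a point of $S_N$ to the set.

\begin{cor}\label{cor:radii}
Suppose that $\xi\not\equiv0$ and that $\Delta_p=0$ whenever $|p|=1$. Then
\[
\omega(\theta)=\Es(\cos^2\theta)-\Es^{\cos^2\theta}
\]
is a decreasing homeomorphism from $[0,\pi/2]$ onto $[-\Es(1),\Es(1)]$. For $|E|<\Es(1)$, the inradius and the covering radius of $\{\bs\in S_N:\,H_N(\bs)\ge NE\}$ converge in probability to $\omega^{-1}(E)$ and $\omega^{-1}(-E)$, respectively.
\end{cor}

For a single species, both terms of $\omega$ are given by the zero temperature Crisanti--Sommers formula \cite{CS}. For example, if there is no external field and $\xi''^{-1/2}$ is concave on $(0,1]$, the same is true of $\xi(qx)$ and $\xi_q(x)$, and the full-RSB formula of \cite{CS} gives
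\[
\omega(\theta)=\int_0^{\cos^2\theta}\sqrt{\xi''(x)}\,dx-\int_{\cos^2\theta}^1\sqrt{\xi''(x)}\,dx.
\]
For $\xi(x)=x^2$ this equals $\sqrt2\cos2\theta$, as can also be seen from the extreme eigenvalues of the GOE. For $\xi(x)=x^p$, $p\geq2$, the Hamiltonian is a Kostlan random polynomial, and $\omega^{-1}(0)$ is the limiting radius of the largest ball which avoids its zero set.

In a pure model $H_N(\sqrt q\bp)$ is a fixed positive multiple of $H_N(\bp)$, so by Theorem \ref{thm:wide} the highest maxima are also the widest at every scale. For a single species, this happens in no other case.

\begin{cor}\label{cor:mixed}
Suppose that $|\S|=1$ and that $\xi$ has at least two nonzero coefficients. For any $q\in(0,1)$ there is $\epsilon>0$ such that w.e.h.p.\ every $\bp\in S_N$ with $\frac1NH_N(\bp)\ge\E\EsN(1)-\epsilon$ satisfies $V_N(\sqrt q\bp)\le W_N(q)-\epsilon$.
\end{cor}

The closest earlier results are those of Subag \cite{FEL,Multi}; see \cite{Survey} for a survey and \cite{CPS} for Ising spins. They give part (2) of Theorem \ref{thm:one} when $q$ is multi-samplable and $m$ is a near-maximizer. In that case the upper bound holds because a band cannot weigh more than the whole sphere. This argument is not sharp for other values of $q$, or for near-minimizers.

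Bands around critical points have also been analyzed by the Kac--Rice formula, for single-species models which are pure, close to pure, or 1-RSB \cite{Geometry,BSZ,BJ,HS}. That method requires the annealed count of critical points to be accurate at the relevant energy. Dembo and Subag \cite{DS} described the landscape around a Gibbs sample for generic single-species models with finite replica symmetry breaking. Sellke \cite{Sellke} proved by interpolation that, for even single-species mixtures, the Hessian at near ground states has no eigenvalues above the bulk. His theorem can be viewed as an infinitesimal relative of part (2). Our upper bounds use neither the Kac--Rice formula nor the Parisi formula. They rest on a convexity inequality of Harg\'e \cite{Harge}.

Lastly, optimizing the worst value of a function over a ball is the objective of sharpness-aware minimization in machine learning \cite{SAM}, and minimax problems for spin glasses have been studied with negative replicas \cite{Varga}. We know of no earlier formula, rigorous or not, for the quantities in Theorems \ref{thm:light} and \ref{thm:wide}.

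In Section \ref{sec:outline} we state three propositions on which the proofs are based. They are proved in Sections \ref{sec:sample}--\ref{sec:mean}. The theorems are deduced in Section \ref{sec:main} and the corollaries in Section \ref{sec:cor}.

\section{Additional results and outline of the main proofs}\label{sec:outline}

We assume $\xi\not\equiv0$, since otherwise the theorems reduce to a computation of volumes. Fix $q\in(0,1)^\S$ and write $e_N=\E\EsN(q)$. Note that $-H_N$ has the same law as $H_N$. By the Borell--TIS inequality, for any $\epsilon>0$, w.e.h.p.
\begin{equation}\label{eq:TIS}
\Big|\frac1N\max_{S_N(q)}(\pm H_N)-e_N\Big|\le\epsilon.
\end{equation}
The letter $C$ denotes constants which depend only on $\xi$, $q$ and $(\lambda_s)$.

The lower bounds come from the uniform concentration of \cite{Multi}. Let $B(m,n,\delta,\rho)$ be the set of $(\bs^i)_{i\le n}\in B(m,\delta)^n$ such that $\|R(\bs^i,\bs^j)-q\|_\infty\le\rho$ for all $i\ne j$, and set
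\[
F_N(m,n,\delta,\rho)=\frac1{Nn}\log\int_{B(m,n,\delta,\rho)}e^{\sum_{i\le n}(H_N(\bs^i)-H_N(m))}d\mu^{\otimes n}.
\]

\begin{thm}[{\cite[Theorem 6 and Proposition 8]{Multi}; see \cite{FEL} for $|\S|=1$}]\label{thm:subag}
For any $t>0$, if $n$ is large enough and $\delta,\rho>0$ are small enough, then w.e.h.p.
\[
\max_{m\in S_N(q)}|F_N(m,n,\delta,\rho)-T_N(q)|\le t.
\]
\end{thm}

Since $F_N(m,\delta)$ is at least $F_N(m,n,\delta,\rho)$ and increases with $\delta$, for any $\delta,t>0$ we have w.e.h.p.
\begin{equation}\label{eq:lower}
\min_{m\in S_N(q)}F_N(m,\delta)\ge T_N(q)-t.
\end{equation}

To state the upper bounds we slice the cap into bands of zero width. For $\bp\in S_N$, let
\[
\Sigma(\bp)=\{u\in S_N:\,R(u,\bp)=0\},
\]
and let $\nu_{\bp}$ be the uniform probability measure on this product of spheres. For a smooth function $H$, $r\in[0,1]^\S$ and $m=\sqrt q\bp$, define
\begin{align*}
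\Psi_r(\bp,H)&=\frac1N\log\int\exp\Big(H\big(r\bp+\sqrt{1-r^2}\,u\big)-H(m)\Big)d\nu_{\bp}(u),\\
X_{r,\bp}(u;H)&=H\big(r\bp+\sqrt{1-r^2}\,u\big)-H(m)-\nabla H(m)\cdot\big(\sqrt{1-r^2}\,u\big),\\
\Phi_r(\bp,H)&=\frac1N\log\int e^{X_{r,\bp}(u;H)}d\nu_{\bp}(u).
\end{align*}
The process $X_{r,\bp}$ is linear in $H$, so $\Phi_r(\bp,H)$ is convex in $H$. Let $\mathcal O=\prod_sO(N_s)$ act on $\R^N$ species by species. The law of $H_N$ is invariant under $\mathcal O$, and
\begin{equation}\label{eq:equiv}
\Phi_r(O\bp,H\circ O^{-1})=\Phi_r(\bp,H),\qquad O\in\mathcal O.
\end{equation}
Hence $\phi_N(r):=\E\Phi_r(\bp,H_N)$ does not depend on the non-random point $\bp$.

We use the norm $\|x\|=\max_sR_s(x,x)^{1/2}$ on $\R^N$, and
\[
K(H)=\frac1N\sup_{\|x\|,\|y\|,\|z\|\le1}\max\big\{|H(x)|,\ |\nabla H(x)\cdot y|,\ |y\cdot\nabla^2H(x)z|\big\}.
\]
The next two lemmas are standard, and are proved in the Appendix.

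\begin{lem}\label{lem:K}
For an absolute constant $C_0$, $\E K(H_N)\le C_0\sum_p|p|^3\Delta_p<\infty$. Moreover, there is $L=L(\xi)$ such that $\P(K(H_N)>L)\le e^{-N}$.
\end{lem}

\begin{lem}\label{lem:lip}
Let $r,r'\in[0,1]^\S$ and $\bp,\bp'\in S_N$.
\begin{enumerate}
\item $|\Phi_r(\bp,H)-\Phi_r(\bp',H')|\le4K(H)\|\bp-\bp'\|+3K(H-H')$.
\item $|\Psi_r(\bp,H)-\Psi_{r'}(\bp,H)|\le2K(H)\|r-r'\|_\infty^{1/2}$.
\item If $H(\sqrt q\bp)$ is within $N\epsilon$ of the maximum or of the minimum of $H$ on $S_N(q)$, then for $u\in\Sigma(\bp)$ and $a\in[0,1]^\S$,
\[
\frac1N|\nabla H(\sqrt q\bp)\cdot(au)|\le2\sqrt{K(H)\epsilon/\min\nolimits_sq(s)}.
\]
This also holds for $q\equiv1$. In particular, $|\Psi_r(\bp,H)-\Phi_r(\bp,H)|$ satisfies the same bound.
\end{enumerate}
\end{lem}

By part (3), it is enough to bound $\Phi_r$ at near-extremal points. The difficulty is that these points depend on the disorder, and on the scale of free energies the conditional law of $H_N$ given such a point need not be close to Gaussian. What we use is that this law is log-concave relative to the Gaussian measure, and invariant under the rotations which fix the point.

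Call a pair $(\iota,r)$ \emph{admissible} if either $\iota=-1$ and $r\in\prod_s[\sqrt{q(s)},1)$, or $\iota=1$ and $r=\sqrt q$. With $b=N^{1/4}$, define the probability density
\begin{equation}\label{eq:w}
w(\bp,H)=\frac{e^{\iota bH(\sqrt q\bp)}}{\int e^{\iota bH(\sqrt q\bp')}d\mu(\bp')}.
\end{equation}
It describes a Gibbs sample from the inner sphere, at a temperature which tends to zero.

\begin{prop}\label{prop:sample}
There is $\Lambda=\Lambda(\xi)>0$ such that the following holds for any admissible $(\iota,r)$. If, given $H_N$, the point $\hat\bp$ has law $w(\bp,H_N)d\mu(\bp)$, then for large $N$ and all $t>0$,
\[
\P\Big(\Phi_r(\hat\bp,H_N)>\phi_N(r)+CN^{-1/4}+t\Big)\le e^{-Nt^2/(2\Lambda)}.
\]
\end{prop}

The exponential tail allows us to pass from one sample to all near-extremal points. If one such point were atypical, then a slight resampling of the disorder would move $\hat\bp$ next to it, at a cost too small to be compatible with Proposition \ref{prop:sample}.

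\begin{prop}\label{prop:all}
For any admissible $(\iota,r)$ and $t>0$ there is $\epsilon>0$ such that w.e.h.p., for all $\bp\in S_N$,
\[
\iota H_N(\sqrt q\bp)\ge N(e_N-\epsilon)\quad\Longrightarrow\quad\Phi_r(\bp,H_N)\le\phi_N(r)+t.
\]
\end{prop}

The last ingredient shows that no slice of the cap contributes more than the TAP correction.

\begin{prop}\label{prop:mean}
For any $r\in\prod_s[\sqrt{q(s)},1)$,
\[
\phi_N(r)+\Ent(r^2)\le T_N(q)+o(1).
\]
\end{prop}

We will also need the decomposition of $\mu$ along the slices. If $\bs\sim\mu$ and we write $\bs=r\bp+\sqrt{1-r^2}\,u$ with $r=R(\bs,\bp)$, then $u\sim\nu_{\bp}$ is independent of $r$. The law $\mathsf P_N$ of $r$ has density proportional to $\prod_s(1-r(s)^2)^{(N_s-3)/2}$. Therefore, for $D\subset[0,1]^\S$,
\begin{equation}\label{eq:slices}
\int_{\{R(\bs,\bp)\in D\}}e^{H(\bs)-H(\sqrt q\bp)}d\mu(\bs)=\int_De^{N\Psi_r(\bp,H)}d\mathsf P_N(r).
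\end{equation}
If $D$ is a box with nonempty interior and lower corner $r_0$, then
\begin{equation}\label{eq:vol}
\lim_{N\to\infty}\frac1N\log\mathsf P_N(D)=\Ent(r_0^2).
\end{equation}

\section{Convex domination: proof of Proposition \ref{prop:sample}}\label{sec:sample}

We rely on the following theorem.

\begin{thm}[Harg\'e {\cite[Theorem 1.1]{Harge}}]\label{thm:harge}
Let $J$ be a standard Gaussian vector in $\R^d$. Let $f\ge0$ be log-concave with $\E f(J)=1$, and set $\bar J=\E[Jf(J)]$. Then for any convex $g$ for which the expectations are defined,
\[
\E\big[g(J-\bar J)f(J)\big]\le\E g(J).
\]
\end{thm}

Assume first that $\xi$ is a polynomial, so that $H_N$ is a linear function of a finite Gaussian vector $J$. Fix $\bp\in S_N$, and write $m=\sqrt q\bp$ and $w=w(\bp,H_N)$. By invariance, $\E w$ does not depend on $\bp$. Its integral over $\bp$ is $1$, so $\E w=1$. By \eqref{eq:w}, $\log w$ is a linear function of $J$ minus a convex one. Thus $w$ is log-concave in $J$.

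Let $\bar H(x)=\E[wH_N(x)]$, which is the function \eqref{eq:H} with $J$ replaced by $\bar J=\E[wJ]$. We claim that
\begin{equation}\label{eq:meanX}
X_{r,\bp}(u;\bar H)\le CN^{3/4}\qquad\text{for all }u\in\Sigma(\bp).
\end{equation}
Define the probability measure $d\tau(\bp')=\E[w\cdot w(\bp',H_N)]\,d\mu(\bp')$ on $S_N$. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\bar H(x)=\iota bN\int\Big(\xi\big(\sqrt qR(x,\bp)\big)-\xi\big(\sqrt qR(x,\bp')\big)\Big)d\tau(\bp').
\end{equation}
Both $\tau$ and $\bar H$ are invariant under the stabilizer of $\bp$ in $\mathcal O$. With $v=\sqrt{1-r^2}\,u$, write
\[
X_{r,\bp}(u;\bar H)=\big[\bar H(r\bp+v)-\bar H(r\bp)\big]+\big[\bar H(r\bp)-\bar H(m)\big]-\nabla\bar H(m)\cdot v.
\]

The last term vanishes, since the stabilizer contains a map which sends $v$ to $-v$.

For the first term, note that $R(v,\bp)=0$. Under $\tau$, in each species the component of $\bp'$ orthogonal to $\bp$ is isotropic, and so $\int R_s(v,\bp')^2d\tau\le1/(N_s-1)$. Since $|\partial_s\xi|\le\partial_s\xi(1)$ on $[-1,1]^\S$, we get from \eqref{eq:ibp} that
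\[
|\bar H(r\bp+v)-\bar H(r\bp)|\le bN\sum_s\partial_s\xi(1)\int|R_s(v,\bp')|\,d\tau(\bp')\le CN^{3/4}.
\]

The middle term is zero if $r=\sqrt q$. Otherwise $\iota=-1$, and
\[
\bar H(r\bp)=-bN\sum_p\Delta_p^2(r\sqrt q)^p\Big(1-\int R(\bp,\bp')^pd\tau(\bp')\Big)
\]
is nonincreasing in each coordinate of $r\geq0$. As $r\ge\sqrt q$, the middle term is nonpositive. This proves \eqref{eq:meanX}, and hence
\begin{equation}\label{eq:recenter}
\Phi_r(\bp,H_N)\le\Phi_r(\bp,H_N-\bar H)+CN^{-1/4}.
\end{equation}

The variance of $X_{r,\bp}(u;H_N)$ is at most $\Lambda N$, where $\sqrt\Lambda=2\xi(1)^{1/2}+(\sum_s\partial_s\xi(1))^{1/2}$. Therefore $\Phi_r(\bp,H_N)$ is a $\sqrt{\Lambda/N}$-Lipschitz function of $J$. For $y>0$, the function $e^{y\Phi_r(\bp,H_N)}$ is convex in $J$. By Theorem \ref{thm:harge} and Gaussian concentration,
\[
\E\Big[w\,e^{y\Phi_r(\bp,H_N-\bar H)}\Big]\le\E e^{y\Phi_r(\bp,H_N)}\le\exp\Big(y\phi_N(r)+\frac{y^2\Lambda}{2N}\Big).
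\]
Using \eqref{eq:recenter} and integrating over $\bp$, we obtain
\begin{equation}\label{eq:laplace}
\E\int w(\bp,H_N)e^{y\Phi_r(\bp,H_N)}d\mu(\bp)\le\exp\Big(y\big(\phi_N(r)+CN^{-1/4}\big)+\frac{y^2\Lambda}{2N}\Big).
\end{equation}

For a general mixture, let $H_N^{(k)}$ be the sum of the terms of degree at most $k$. Then \eqref{eq:laplace} holds for $H_N^{(k)}$, with constants $C$ and $\Lambda$ that do not depend on $k$. At fixed $N$, $K(H_N-H_N^{(k)})\to0$ in $L^1$ by Lemma \ref{lem:K}, and thus almost surely along a subsequence. Lemma \ref{lem:lip}(1) and Fatou's lemma extend \eqref{eq:laplace} to $H_N$. The proposition follows from Markov's inequality with $y=Nt/\Lambda$.\qed

\section{All near-extremal points: proof of Proposition \ref{prop:all}}\label{sec:all}

We resample a small part of the disorder, as in the study of disorder chaos \cite{Chatterjee}, and combine this with a Cameron--Martin shift. Fix $t>0$, and define $c_0,\kappa>0$ by
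\[
c_0=\frac{t^2}{64\Lambda}=\kappa^2\xi(q).
\]
Let $\eta\in(0,1)$ be a small number, to be chosen independently of $N$, and set $\epsilon=\eta^2$. With $H_N'$ an independent copy of $H_N$, put
\[
H_N^\eta=\sqrt{1-\eta^2}\,H_N+\eta H_N'.
\]
Given $H_N$ and $H_N'$, sample $\hat\bp$ from $w(\bp,H_N^\eta)d\mu(\bp)$, and let $\hat m=\sqrt q\hat\bp$. Since $H_N^\eta$ has the law of $H_N$, by Proposition \ref{prop:sample}, for large $N$,
\begin{equation}\label{eq:A}
\P(\mathcal A)\le e^{-2c_0N},\qquad\text{where }\mathcal A=\big\{\Phi_r(\hat\bp,H_N^\eta)>\phi_N(r)+t/2\big\}.
\end{equation}

Call a realization of $H_N$ \emph{regular} if $K(H_N)\le L$ and
\[
\P\Big(\max_{S_N(q)}\iota H_N^\eta\le N(e_N+\epsilon)\,\Big|\,H_N\Big)\ge\frac9{10}.
\]
By Lemma \ref{lem:K}, \eqref{eq:TIS} and Markov's inequality, $H_N$ is regular w.e.h.p. Call it \emph{bad} if it is regular and there exists $\bp_0\in S_N$ such that, with $m_0=\sqrt q\bp_0$,
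\begin{equation}\label{eq:bad}
\iota H_N(m_0)\ge N(e_N-\epsilon)\qquad\text{and}\qquad\Phi_r(\bp_0,H_N)>\phi_N(r)+t.
\end{equation}
We will show that for small $\eta$ and large $N$, every bad realization satisfies
\begin{equation}\label{eq:goal}
\P(\mathcal A\,|\,H_N)\ge\tfrac14e^{-c_0N}.
\end{equation}
By \eqref{eq:A}, it will follow that $H_N$ is bad with probability at most $4e^{-c_0N}$, which proves the proposition.

Fix a bad realization and a point $\bp_0$ as in \eqref{eq:bad}. Let $\Q$ be the law of $(H_N',\hat\bp)$ whose density with respect to $\P(\,\cdot\,|H_N)$ is
\[
\exp\Big(\iota\kappa H_N'(m_0)-\tfrac12\kappa^2N\xi(q)\Big).
\]
This density has second moment $e^{c_0N}$. By Cauchy--Schwarz, \eqref{eq:goal} will follow from $\Q(\mathcal A)\ge1/2$.

Set $h(x)=N\xi(R(x,m_0))$. Under $\Q$, the process $H_N''=H_N'-\iota\kappa h$ is a centered Hamiltonian with mixture $\xi$, and the conditional law of $\hat\bp$ given $H_N'$ is unchanged. We have
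\[
H_N^\eta=\tilde H_N+\iota\eta\kappa h,\qquad\tilde H_N:=\sqrt{1-\eta^2}\,H_N+\eta H_N''.
\]
For large $N$, uniformly in the bad realization and in $\bp_0$, the following hold together with $\Q$-probability at least $1/2$:
\begin{enumerate}
\item[(a)] $\max_{S_N(q)}\iota\tilde H_N\le N(e_N+\epsilon)$;
\item[(b)] $K(H_N'')\le L$ and $|H_N''(m_0)|\le N\epsilon$;
\item[(c)] $\iota H_N^\eta(\hat m)\ge\iota H_N^\eta(m_0)-N\epsilon$.
\end{enumerate}
Indeed, (a) has probability at least $9/10$ by regularity, and the probability of (b) tends to $1$. Since $K(h)\le\sum_p|p|^2\Delta_p^2$, on (b) we have
\begin{equation}\label{eq:Lprime}
K(H_N^\eta)\le L',\qquad K(H_N^\eta-H_N)\le\eta L',\qquad L':=2L+\kappa\sum_p|p|^2\Delta_p^2.
\end{equation}
The set of $\bp\in S_N$ with $\|\bp-\bp_0\|\le\epsilon/(2L')$ has measure at least $e^{-MN}$, for some $M$ independent of $N$. On it, $\iota H_N^\eta(\sqrt q\bp)\ge\iota H_N^\eta(m_0)-N\epsilon/2$. Hence, given (b), the probability that (c) fails is at most $e^{MN-bN\epsilon/2}$, which tends to $0$.

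It remains to check that (a)--(c) imply $\mathcal A$. By (a),
\[
\tfrac1N\iota H_N^\eta(\hat m)\le e_N+\epsilon+\eta\kappa\,\xi\big(qR(\hat\bp,\bp_0)\big).
\]
By (b), (c), \eqref{eq:bad} and the bound $|H_N(m_0)|\le NL$,
\[
\tfrac1N\iota H_N^\eta(\hat m)\ge e_N-3\epsilon-\eta^2L+\eta\kappa\,\xi(q).
\]
Since $\epsilon=\eta^2$, the two inequalities give
\begin{equation}\label{eq:close}
\xi(q)-\xi\big(qR(\hat\bp,\bp_0)\big)\le(4+L)\eta/\kappa.
\end{equation}

On $[-1,1]^\S$ we have $\xi(qz)\le\xi(q)$, with equality if and only if $z^p=1$ for all $p$ with $\Delta_p>0$. By \eqref{eq:close} and compactness, $\|R(\hat\bp,\bp_0)-z\|_\infty\le\gamma(\eta)$ for some such $z$, where $\gamma(\eta)\to0$ as $\eta\to0$ and $\gamma$ does not depend on $N$. If the species $s$ appears in $\xi$, then $z(s)=\pm1$.

Define $O\in\mathcal O$ as follows. On each species $s$ which appears in $\xi$, it is multiplication by $z(s)$. On any other species, it is an orthogonal map which sends the component of $\hat\bp$ to that of $\bp_0$. Then $H_N^\eta\circ O^{-1}=H_N^\eta$ and $\|O\hat\bp-\bp_0\|\le\sqrt{2\gamma(\eta)}$. From \eqref{eq:equiv}, Lemma \ref{lem:lip}(1) and \eqref{eq:Lprime},
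\[
\Phi_r(\hat\bp,H_N^\eta)=\Phi_r(O\hat\bp,H_N^\eta)\ge\Phi_r(\bp_0,H_N)-4L\sqrt{2\gamma(\eta)}-3\eta L'.
\]
Choose $\eta$ so small that $4L\sqrt{2\gamma(\eta)}+3\eta L'\le t/2$. Then $\mathcal A$ holds by \eqref{eq:bad}.\qed

\section{Comparison of the slices: proof of Proposition \ref{prop:mean}}\label{sec:mean}

Fix $\bp\in S_N$. For a mixture $\zeta$, let
\[
f_N(\zeta)=\frac1N\E\log\int e^{Y(u)}d\nu_{\bp}(u),
\]
where $Y$ is the centered Gaussian process on $\Sigma(\bp)$ with covariance $N\zeta(R(u,u'))$. Adding to $Y$ a centered random variable which does not depend on $u$ leaves the expectation unchanged. By Jensen's inequality, $f_N(\zeta)\le f_N(\zeta')$ whenever $\zeta'-\zeta$ has nonnegative coefficients.

Set $q'=r^2\ge q$. For $g\in[0,\infty)^\S$, define the mixture
\[
\zeta_g(x)=\xi_{q'}(x)+g\cdot\big((1-q')x\big).
\]
We will express both sides of the desired inequality through such mixtures.

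Let $v=\sqrt{1-q'}\,u$ and $v'=\sqrt{1-q'}\,u'$, with $u,u'\in\Sigma(\bp)$, and let $m=\sqrt q\bp$. Differentiating the covariance of $H_N$ gives
\begin{align*}
\E\big[(H_N(r\bp+v)-H_N(r\bp))(H_N(r\bp+v')-H_N(r\bp))\big]&=N\big(\xi(q'+R(v,v'))-\xi(q')\big),\\
\E\big[(H_N(r\bp+v)-H_N(r\bp))\,(\nabla H_N(m)\cdot v')\big]&=N\nabla\xi(\sqrt{qq'})\cdot R(v,v'),\\
\E\big[(\nabla H_N(m)\cdot v)(\nabla H_N(m)\cdot v')\big]&=N\nabla\xi(q)\cdot R(v,v').
\end{align*}
Up to the centered variable $H_N(r\bp)-H_N(m)$, the process $X_{r,\bp}(u;H_N)$ therefore has mixture $\zeta_{g_1}$, where
\[
g_1=\nabla\xi(q')-2\nabla\xi(\sqrt{qq'})+\nabla\xi(q).
\]
Each monomial of $\nabla\xi$ contributes a square to $g_1$, so $g_1\ge0$. Since $\sqrt{qq'}\ge q$, we also have $g_1\le g_2:=\nabla\xi(q')-\nabla\xi(q)$. Hence
\begin{equation}\label{eq:phi}
\phi_N(r)=f_N(\zeta_{g_1})\le f_N(\zeta_{g_2}).
\end{equation}

Now let $a=(q'-q)/(1-q)$, so that $(1-q)(1-a)=1-q'$. The process
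\begin{equation}\label{eq:restrict}
u\mapsto H_N^q\big(\sqrt a\,\bp+\sqrt{1-a}\,u\big)-H_N^q(\sqrt a\,\bp),\qquad u\in\Sigma(\bp),
\end{equation}
has mixture $\xi_q(a+(1-a)x)-\xi_q(a)$, which equals $\zeta_{g_2}(x)$ by the definition of $\xi_q$. Restrict the partition function of $H_N^q$ to those $\bs$ with $\sqrt a\le R(\bs,\bp)\le\sqrt a+\delta$. By \eqref{eq:slices}, \eqref{eq:vol} and Lemma \ref{lem:lip}(2),
\[
\E F_N(q)\ge\Ent(a)+f_N(\zeta_{g_2})-2\sqrt\delta\,\E K(H_N^q)-o(1).
\]
Here $\delta>0$ is arbitrarily small, $\E K(H_N^q)$ is bounded by Lemma \ref{lem:K}, and $\Ent(a)=\Ent(q')-\Ent(q)$. Together with \eqref{eq:phi}, this completes the proof.\qed

\section{Lightest bands and widest maxima: proof of Theorems \ref{thm:light}--\ref{thm:wide}}\label{sec:main}

\subsection{Proof of Theorem \ref{thm:one}}

We work on the event $K(H_N)\le L$, write $m=\sqrt q\bp$, and omit $H_N$ from the notation $\Psi_r$, $\Phi_r$. All errors $o(1)$ below are deterministic and uniform in $\bp$.

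The band $B(m,\delta)$ consists of those $\bs$ for which $R(\bs,\bp)$ lies in the box with center $\sqrt q$ and half-sides $\delta/\sqrt{q(s)}$. By \eqref{eq:slices}, \eqref{eq:vol} and Lemma \ref{lem:lip}(2), for small $\delta$,
\begin{equation}\label{eq:band}
\big|F_N(m,\delta)-\Psi_{\sqrt q}(\bp)-\Ent(q)\big|\le C\sqrt\delta+o(1).
\end{equation}
The cap corresponds to the box $\prod_s[\sqrt{q(s)},1]$. Cut it into boxes with sides at most $\gamma$, and let $\Gamma$ be the finite set of their lower corners. Then $\sqrt q\in\Gamma$, and in the same way
\begin{equation}\label{eq:cap}
\Big|\Fc(m)-\max_{r\in\Gamma}\big(\Psi_r(\bp)+\Ent(r^2)\big)\Big|\le2L\sqrt\gamma+o(1).
\end{equation}
Choose $\delta_0$ and $\gamma$ so that, for $\delta\le\delta_0$ and large $N$, both right-hand sides are at most $t/4$.

For part (1), apply \eqref{eq:lower} with $t/2$ in place of $t$. This gives the bound on $F_N(m,\delta)$, and
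\[
\Fc(m)\ge\Psi_{\sqrt q}(\bp)+\Ent(q)-t/4\ge F_N(m,\delta)-t/2\ge T_N(q)-t.
\]

For parts (2) and (3), apply Proposition \ref{prop:all}, with $t/4$ in place of $t$, to the finitely many pairs $(1,\sqrt q)$ and $(-1,r)$, $r\in\Gamma$. Let $\epsilon$ be small enough for all of them. By \eqref{eq:TIS}, w.e.h.p.\ any $m$ with $\iota H_N(m)\ge N(e_N-\epsilon)$ is within $2N\epsilon$ of the corresponding extremum. After decreasing $\epsilon$, Lemma \ref{lem:lip}(3) gives $\Psi_r(\bp)\le\Phi_r(\bp)+t/4$ for such $m$. With Proposition \ref{prop:mean}, we conclude that w.e.h.p., for each of these pairs $(\iota,r)$ and all $m\in S_N(q)$,
\[
\iota H_N(m)\ge N(e_N-\epsilon)\quad\Longrightarrow\quad\Psi_r(\bp)+\Ent(r^2)\le T_N(q)+3t/4.
\]
Part (2) now follows from \eqref{eq:band}, and part (3) from \eqref{eq:cap}.\qed

\subsection{Proof of Theorem \ref{thm:light}}

The quantity to be minimized is $\frac1NH_N(m)+F_N(m,\delta)$ for bands, and $\frac1NH_N(m)+\Fc(m)$ for caps. By \eqref{eq:TIS} and Theorem \ref{thm:one}(1), w.e.h.p.\ both are at least $-e_N+T_N(q)-2t$ for every $m$. By \eqref{eq:TIS} and parts (2) and (3) of the same theorem, both are at most $-e_N+T_N(q)+2t$ at a minimizer of $H_N$ on $S_N(q)$. Since $t$ is arbitrary, the theorem follows.\qed

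\subsection{Proof of Theorem \ref{thm:wide}}

Let $F_{N,\beta}^{\rm cap}(m)$ and $T_{N,\beta}(q)$ be the quantities associated with $\beta H_N$, whose mixture is $\beta^2\xi$. Set
\[
U_N(m)=\frac1N\max_{\bs\in C(m)}\big(H_N(\bs)-H_N(m)\big).
\]
Suppose that $\beta$ is large. Given $\bs\in C(m)$, move each of its components toward the center of the corresponding ball by an angle $1/\beta$, stopping at the center if it is reached. The $d$-ball of radius $1/\beta$ around the new point is contained in $C(m)$, lies within distance $2/\beta$ of $\bs$, and has measure at least $(C\beta)^{-N}$. Therefore, if $K(H_N)\le L$, then for all $m\in S_N(q)$,
\[
\big|U_N(m)-\beta^{-1}F_{N,\beta}^{\rm cap}(m)\big|\le C\beta^{-1}\log\beta.
\]
The same argument for $H_N^q$ on $S_N$, with the bound on $\E K(H_N^q)$, gives
\[
\big|\E\EsN^q-\beta^{-1}T_{N,\beta}(q)\big|\le C\beta^{-1}\log\beta.
\]

Given $t>0$, fix a large $\beta$ and apply Theorem \ref{thm:one} to $\beta^2\xi$. We find $\epsilon\in(0,t)$ such that w.e.h.p.\ $U_N(m)\ge\E\EsN^q-t$ for all $m$, and $U_N(m)\le\E\EsN^q+t$ whenever $H_N(m)\le-N(e_N-\epsilon)$. Applying this to $-H_N$, we obtain that w.e.h.p.
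\begin{align*}
V_N(m)&\le\tfrac1NH_N(m)-\E\EsN^q+t&&\text{for all }m\in S_N(q),\\
V_N(m)&\ge\tfrac1NH_N(m)-\E\EsN^q-t&&\text{if }\tfrac1NH_N(m)\ge e_N-\epsilon.
\end{align*}
Together with \eqref{eq:TIS}, these imply the three assertions of the theorem, with $2t$ in place of $t$.\qed

\section{Level sets: proof of Corollaries \ref{cor:radii} and \ref{cor:mixed}}\label{sec:cor}

\subsection{Proof of Corollary \ref{cor:radii}}

For $a\in[0,1]$, the numbers $\Es(a)$ and $\Es^a$ are the limiting ground state energies on $S_N$ of the mixtures $\xi(ax)$ and $\xi_a(x)$. The coefficients of these mixtures are continuous in $a$, and decay exponentially in $|p|$ uniformly in $a$. Apply Lemma \ref{lem:K} to the difference of two Hamiltonians built from the same variables $J$. It shows that $\Es(a)$ and $\Es^a$ are continuous in $a$. Since $\xi_1=0$ and $\xi_0=\xi$, we have $\omega(0)=\Es(1)$ and $\omega(\pi/2)=-\Es(1)$.

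Let $0\le a<a'<1$. The series $\frac a{a'}\xi(a'x)-\xi(ax)$ has nonnegative coefficients, so by Jensen's inequality
\[
\Es(a)\le\sqrt{a/a'}\,\Es(a')<\Es(a').
\]
Here $\Es(a')>0$ by Sudakov minoration.

Next, as in \eqref{eq:restrict}, the restriction of $H_N^a$ to a suitable slice is, up to a centered variable, a process on $\Sigma(\bp)$ whose mixture dominates $\xi_{a'}$ coefficientwise. Hence
\[
\E\EsN^a\ge\frac1N\E\max_{\Sigma(\bp)}H_N^{a'}.
\]
The right-hand side does not depend on $\bp$, so we may take $\bp$ uniform and independent of $H_N^{a'}$. Given $H_N^{a'}$, the expected distance from a maximizer of $H_N^{a'}$ on $S_N$ to $\Sigma(\bp)$ is then $o(1)$. By Lemma \ref{lem:K}, the right-hand side equals $\E\EsN^{a'}-o(1)$. Thus $\Es^a\ge\Es^{a'}$, and $\omega$ is strictly decreasing.

For $\theta\in(0,\pi/2)$ and $q\equiv\cos^2\theta$, the caps $C(m)$, $m\in S_N(q)$, are exactly the closed balls of radius $\theta$. By Theorem \ref{thm:wide}, w.e.h.p.\ some such ball lies in $\{H_N\ge NE\}$ if $\omega(\theta)>E$, and none does if $\omega(\theta)<E$. This gives the limit of the inradius. The covering radius exceeds $\theta$ if and only if some closed ball of radius $\theta$ lies in $\{-H_N>-NE\}$. Its limit therefore follows from the same argument applied to $-H_N$.\qed

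\subsection{Proof of Corollary \ref{cor:mixed}}

For $\bp\in S_N$, let $g_1(\bp)$ and $g_2(\bp)$ be the projections of $\nabla H_N(\bp)$ and $\nabla H_N(\sqrt q\bp)$ onto $\bp^\perp$. Let $\gamma\in(0,1)$. By Theorem \ref{thm:wide}, \eqref{eq:TIS} (also with $q=1$) and Lemma \ref{lem:lip}(3), if $\epsilon$ is small enough, then w.e.h.p.\ any $\bp$ which violates the corollary satisfies
\[
\|g_1(\bp)\|\le\gamma\qquad\text{and}\qquad\|g_2(\bp)\|\le\gamma.
\]
When $K(H_N)\le L$, both maps are $3L$-Lipschitz in $\bp$. So the same bounds, with $(1+3L)\gamma$ in place of $\gamma$, hold at some point of a fixed $\gamma$-net of $S_N$ with at most $(3/\gamma)^N$ elements.

At a non-random point, the coordinates of $(g_1,g_2)$ in an orthonormal basis of $\bp^\perp$ are $N-1$ independent Gaussian pairs with covariance
\[
\begin{pmatrix}\xi'(1)&\xi'(\sqrt q)\\ \xi'(\sqrt q)&\xi'(q)\end{pmatrix}.
\]
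Since $\xi$ is not a monomial, this matrix is nonsingular by the equality case of Cauchy--Schwarz. The probability that both bounds hold at a given point of the net is thus at most $(C\gamma)^{2(N-1)}$. For small $\gamma$, the union bound $(3/\gamma)^N(C\gamma)^{2(N-1)}$ is exponentially small.\qed

\section*{Appendix: Lipschitz continuity}

\begin{proof}[Proof of Lemma \ref{lem:K}]
For $|p|=k$, the terms of type $p$ in \eqref{eq:H} sum to $A_p(x,\ldots,x)$, where $A_p$ is a Gaussian $k$-linear form. If $\|y^j\|\le1$ for all $j$, the variance of $A_p(y^1,\ldots,y^k)$ is at most $N\Delta_p^2$. Let $\|A_p\|$ be the supremum of $|A_p|$ over such arguments.

The unit ball has a $\frac1{2k}$-net $\mathcal N$ with at most $(1+4k)^N$ points, and by multilinearity $\|A_p\|\le2\max_{\mathcal N^k}|A_p|$. Hence $\E\|A_p\|\le C_0Nk\Delta_p$. Moreover,
\[
K(H_N)\le\frac1N\sum_p|p|^2\|A_p\|,
\]
which gives the bound on the mean. The series $\sum_p|p|^3\Delta_p$ converges because $\Delta_p$ decays exponentially in $|p|$. The right-hand side above is a Lipschitz function of $J$ with constant $(\sum_p|p|^4\Delta_p^2/N)^{1/2}$, so the tail bound follows from Gaussian concentration.
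\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lip}]
For (1), let $O\in\mathcal O$ act in each species as a planar rotation which takes the component of $\bp$ to that of $\bp'$. Then $\|Ox-x\|\le\|\bp-\bp'\|\,\|x\|$, the map $O$ carries $\nu_{\bp}$ to $\nu_{\bp'}$, and
\[
|X_{r,\bp'}(Ou;H)-X_{r,\bp}(u;H)|\le4NK(H)\|\bp-\bp'\|.
\]
It remains to note that $|X_{r,\bp'}(u;H-H')|\le3NK(H-H')$.

Part (2) follows from the inequality $(x-y)^2+(\sqrt{1-x^2}-\sqrt{1-y^2})^2\le3|x-y|$ for $x,y\in[0,1]$.

For (3), consider $f(\theta)=H\big(\sqrt q(\cos\theta\,\bp+\sin\theta\,u)\big)$. The argument of $H$ stays in $S_N(q)$, and $|f''|\le2NK(H)$. By Taylor's theorem, $\theta|f'(0)|\le N\epsilon+NK(H)\theta^2$ for all $\theta>0$. Hence
\[
|\nabla H(\sqrt q\bp)\cdot(\sqrt qu)|\le2N\sqrt{K(H)\epsilon}.
\]
We may change the sign of $u$ in each species separately. The same bound thus holds for the sum over the species of the absolute values of their contributions, and (3) follows.
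\end{proof}

\end{document}
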